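# Boxcar Deconvolution on the Sphere: Minimax Exponents and Adaptation for Almost All Radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on the two-dimensional sphere is averaged over caps of known radius $a$ and observed in white noise. As with the periodic boxcar, the eigenvalues of this blur contain small denominators. For almost every $a$ we determine the minimax rate, up to a factor $n^{o(1)}$, for every $L^p$ loss and every Besov ball $B^s_{\nu,r}$ with $1\le p,\nu,r\le\infty$ and $s>2(1/\nu-1/p)_+$. There are three regimes instead of the usual two, and no single degree of ill-posedness describes them. One estimator, which uses $\nu$ but neither $s$, $r$, $p$ nor the radius of the ball, attains these rates. We do not give a fast algorithm for it. Its dependence on $\nu$ cannot be removed: in sup-norm loss, adapting between a Hölder ball and a suitable Sobolev ball costs a power of $n$. The upper bound combines a bilinear inequality for spherical harmonics, an entropy argument, and the local smoothing theorem for the wave equation.

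*Key words and phrases.* Adaptive estimation, deconvolution, small denominators, spherical harmonics.

## 1 Introduction

Let $\mu$ be the uniform probability measure on the sphere $\mathbb S^2$. The data are

$$Y_n(dx)=K_af(x)\,\mu(dx)+n^{-1/2}W(dx),\qquad x\in\mathbb S^2, \tag{1}$$

where $W$ is white noise on $L^2(\mu)$, the radius $a\in(0,\pi)$ is known, and

$$K_af(x)=\frac{2}{1-\cos a}\int_{x\cdot y\ge\cos a}f(y)\,\mu(dy). \tag{2}$$

This is the boxcar blur on the sphere. It describes an instrument that averages a directional signal over a circular aperture.

On the circle, Johnstone and Raimondo (2004) related boxcar deconvolution to Diophantine approximation, and Johnstone, Kerkyacharian, Picard and Raimondo (2004) treated badly approximable widths by wavelet thresholding. Kerkyacharian, Picard and Raimondo (2007), referred to below as [KPR], extended this to almost all widths. Their principle is that small denominators become regular when averaged over dyadic blocks. The kernel then acts like an ordinary one whose degree of ill-posedness (DIP) is larger by $1/2$, and one thresholding rule serves the whole Besov scale.

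On the line, the small denominators disappear for compactly supported signals (Hall, Ruymgaart, van Gaans and van Rooij, 2001). On the sphere they belong to the geometry. Ungar (1954) studied the injectivity of (2), and Rubin (2000) and Han and Rahimi (2026) studied its small denominators.

Minimax rates on the sphere are known for kernels with regular eigenvalues; see Healy, Hendriks and Kim (1998), Kim and Koo (2002), and Kerkyacharian, Pham Ngoc and Picard (2011). For eigenvalues of order $l^{-\gamma}$, the usual $L^p$ rate over $B^s_{\nu,r}$ is $n^{-\beta^{(\gamma)}/2}$ up to logarithms, where

$$\beta^{(\gamma)}=\min\Big\{\frac{s}{s+\gamma+1},\ \frac{s-2/\nu+2/p}{s-2/\nu+\gamma+1}\Big\}. \tag{3}$$

For a typical radius, the eigenvalues of (2) range in size from $l^{-3/2}$ down to about $l^{-5/2}$. The block average of [KPR] suggests (3) with $\gamma=2$.

We show that the answer is different. Put $\nu^*=\max(\nu,4)$ and $\bar\nu=\min(\max(\nu,2),4)$. For almost every $a$, and for $s>2(1/\nu-1/p)_+$, the minimax rate is $n^{-\beta/2+o(1)}$ with $\beta=\min(\beta_1,\beta_2,\beta_3)$ and

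$$\beta_1=\frac{s}{s+3},\qquad
\beta_2=\frac{s-2/\nu^*+2/p}{s-2/\nu^*+3},\qquad
\beta_3=\frac{s-2/\nu+2/p}{s-2/\nu+2+\bar\nu/4}. \tag{4}$$

The exponent $\beta_1$ is the dense exponent for DIP $2$. In the sparse exponent $\beta_3$, the DIP is $1+\bar\nu/4$, so it moves continuously from $3/2$ to $2$ with the function class. For $\nu<4$, the exponent $\beta_2$ is a third regime, absent from (3). We also show that the smoothness can be unknown at no cost in the exponent, but that $\nu$ cannot.

Section 2 collects preliminaries and describes the estimator. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the proofs.

## 2 Preliminaries

The letters $N$ and $M$ denote powers of two with $1\le M\le N\le n$. We write $U\lesssim V$ if, for every $\eta>0$, $U\le C_\eta n^\eta V$ for all large $n$. Constants may depend on $a$ and on the fixed parameters of the loss and the ball, but not on $N$, $M$ or the functions involved.

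### 2.1 Spherical harmonics

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. The orthogonal projection $E_l$ onto it has kernel $(2l+1)P_l(x\cdot y)$, where $P_l$ is the Legendre polynomial. Given a polar axis, let $\theta$ be the colatitude and $\varphi$ the longitude. The standard orthonormal basis $Y_l^m$, $|m|\le l$, depends on the longitude through $e^{im\varphi}$.

We use the following estimates, uniform in $l\ge1$ and $0<\theta<\pi$ (Szegő, 1975, Sections 7.3, 7.33 and 8.21):

$$P_l(\cos\theta)=\Big(\frac{2}{\pi l\sin\theta}\Big)^{1/2}\cos\big((l+\tfrac12)\theta-\tfrac\pi4\big)+O\big((l\sin\theta)^{-3/2}\big), \tag{5}$$

$$|P_l(\cos\theta)|\le C(1+l\sin\theta)^{-1/2},\qquad \|P_l-P_{l+2}\|_\infty\le Cl^{-1/2}. \tag{6}$$

A spherical polynomial $g$ of degree at most $3N$ satisfies the Bernstein and Nikolskii inequalities (Dai and Xu, 2013):

$$\|\nabla g\|_\infty\le CN\|g\|_\infty,\qquad \|g\|_p\le CN^{2(1/\nu-1/p)_+}\|g\|_\nu. \tag{7}$$

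### 2.2 Besov spaces on the sphere

Fix a smooth non-increasing function $\phi$ on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\psi(t)=\phi(t)-\phi(2t)$ and $\Delta_N=\sum_l\psi(l/N)E_l$, so that $f=E_0f+\sum_N\Delta_Nf$. The Besov ball is

$$B^s_{\nu,r}(L)=\Big\{f:\ |E_0f|+\big\|\big(2^{js}\|\Delta_{2^j}f\|_\nu\big)_{j\ge0}\big\|_{\ell^r}\le L\Big\}.$$

The kernel of $\Delta_N$ has $L^\nu$ norm at most $CN^{2-2/\nu}$ in each variable. Smooth dyadic multipliers of this kind are uniformly bounded on every $L^\nu$ (Narcowich, Petrushev and Ward, 2006).

### 2.3 Small denominators

The operator $K_a$ acts on $\mathcal H_l$ as multiplication by $b_l$, where $b_0=1$ and

$$b_l=\frac{\int_0^aP_l(\cos\theta)\sin\theta\,d\theta}{1-\cos a}=\frac{P_{l-1}(\cos a)-P_{l+1}(\cos a)}{(2l+1)(1-\cos a)}.$$

Put $\omega_l=(l+\frac12)a-\frac\pi4$ and $d_l=|\sin\omega_l|$. By (5), locally uniformly in $a$,

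$$|b_l|=c_a\,l^{-3/2}\big(d_l+O(1/l)\big),\qquad c_a>0. \tag{8}$$

**Definition 1.** *The radius $a$ is admissible if for every $\eta>0$ there is $c>0$ such that, for all $l\ge1$,*

$$\operatorname{dist}(la/\pi,\mathbb Z)\ge c\,l^{-1-\eta}\qquad\text{and}\qquad |b_l|\ge c\,l^{-5/2-\eta}. \tag{9}$$

**Proposition 1.** *Almost every $a\in(0,\pi)$ is admissible. For admissible $a$:*

*(a) $N^{-3/2}\max(d_l,1/N)\lesssim|b_l|\le CN^{-3/2}\max(d_l,1/N)$ for $N/2<l\le2N$;*

*(b) $\#\{l\le2N:\ d_l\le2M/N\}\lesssim M$;*

*(c) some $l\in[N,2N]$ satisfies $|b_l|\lesssim N^{-5/2}$.*

### 2.4 A minimum norm estimator

Let $\mathcal V_N$ be the space of real functions with degrees in $(N/2,2N)$. At level $N$ put

$$\tau_l=\min(N,1/d_l),\qquad u_N=n^{-1/2}\max_{N/2<l<2N}\frac1{\tau_l|b_l|}\ \lesssim\ n^{-1/2}N^{3/2}.$$

Direct inversion of (1) gives

$$U_N:=\sum_l\psi(l/N)\,b_l^{-1}E_lY_n=\Delta_Nf+u_N\xi_N.$$

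Here $\xi_N\in\mathcal V_N$ is a sum of independent standard Gaussian vectors of the spaces $\mathcal H_l$, each multiplied by a number of modulus at most $\tau_l$.

Given a compact convex symmetric set $\mathcal C_N\subset\mathcal V_N$, define

$$\hat g_N=\arg\min\{\|g\|_\nu:\ U_N-g\in u_N\mathcal C_N\},\qquad \hat f_n=E_0Y_n+\sum_{N\le n}\hat g_N. \tag{10}$$

Ties are broken by the smallest $L^2$ norm. Minimising a norm under constraints on the residual is a familiar device; see Nemirovski (2000) and Candès and Tao (2007). The difficulty here lies in the choice of $\mathcal C_N$.

## 3 Asymptotic results

Throughout this section $a$ is admissible, $L>0$, and

$$1\le p,\nu,r\le\infty,\qquad s>2(1/\nu-1/p)_+. \tag{11}$$

Under (11), all numerators in (4) are positive and all denominators exceed $1/2$.

### 3.1 Minimax exponents

**Theorem 1.** *With $\beta=\min(\beta_1,\beta_2,\beta_3)$ as in (4),*

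$$\inf_{\tilde f}\ \sup_{f\in B^s_{\nu,r}(L)}\mathbf E\|\tilde f-f\|_p=n^{-\beta/2+o(1)}.$$

**Remark 1.** Always $\beta\ge\beta^{(2)}$. The inequality is strict exactly when $\nu<4$ and $s<3(p/\nu-1)$. In that range the rate suggested by block averaging can be improved by a power of $n$.

**Remark 2.** Each regime has its own least favourable signal. For $\beta_1$ it is a random harmonic of one nearly annihilated degree. For $\beta_2$ it is the zonal harmonic of that degree. For $\beta_3$ it is an isolated spike if $\nu\le2$. If $2<\nu<4$, the spike is surrounded by about $N^{\nu/2-1}$ thin rings, at distances $2a,4a,\dots$ along the geodesics from its centre. The rings cancel most of the blurred spike while adding little to its $L^\nu$ norm.

### 3.2 Adaptation to smoothness

The next proposition is the main step. It says that a function which resembles the noise cannot have high peaks unless its $L^\nu$ norm is large.

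**Proposition 2.** *There is a sequence $\Lambda=\Lambda_n$ with $\log^2n\le\Lambda\lesssim1$ such that the following holds for large $n$. For every $N\le n$ there is a compact convex symmetric set $\mathcal C_N\subset\mathcal V_N$, depending only on $a,n,N$, with*

$$\mathbf P(\xi_N\notin\mathcal C_N)\le e^{-c\log^2n}.$$

*Every $D\in2\mathcal C_N$ satisfies $\|D\|_\infty\le2\Lambda N^{3/2}$ and*

$$A\,\mu\{|D|>A\}^{1/4}\lesssim\Big(\frac{N^3}{A^2}\Big)^{1/\nu}\|D\|_\nu\qquad\text{for all }A\ge8\Lambda N,\ 1\le\nu\le4. \tag{12}$$

**Theorem 2.** *With these sets, the estimator (10) depends only on $a$, $n$ and $\nu$. For all $s,r,p$ satisfying (11), all $L>0$ and all $1\le q<\infty$,*

$$\sup_{f\in B^s_{\nu,r}(L)}\big(\mathbf E\|\hat f_n-f\|_p^q\big)^{1/q}\le n^{-\beta/2+o(1)}.$$

**Remark 3.** The definition of $\mathcal C_N$ involves exponentially many constraints. We do not know whether a polynomial time method attains all these rates, and we have not determined the factors $n^{o(1)}$.

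### 3.3 Hölder versus Sobolev

**Theorem 3.** *Let $s\ge3$. In sup-norm loss, the Hölder ball $B^s_{\infty,\infty}(L)$ and the Sobolev ball $B^{s+1/2}_{2,2}(L)$ both have exponent $\beta=s/(s+3)$. However,*

$$\inf_{\tilde f}\ \sup_{f\in B^s_{\infty,\infty}(L)\,\cup\,B^{s+1/2}_{2,2}(L)}\mathbf E\|\tilde f-f\|_\infty\ge n^{-\beta'/2-o(1)},\qquad \beta'=\frac{s-1/4}{s+11/4}<\beta.$$

**Remark 4.** The thresholding rules of [KPR] and of Kerkyacharian, Pham Ngoc and Picard (2011) use no information on $\nu$. By Theorem 3, no such rule can be nearly minimax on the whole Besov scale in model (1), whatever its tuning. The proof is a two-point argument between classes, as in Cai and Low (2005).

## 4 Numerical values of the exponents

Table 1 compares $\beta$ with two instances of (3). The choice $\gamma=3/2$ ignores the small denominators, and $\gamma=2$ averages them. In the third and fourth rows neither gives the minimax exponent.

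*Table 1. Exponents for five balls and losses.*

| $(s,\nu,p)$ | $\beta^{(2)}$ | $\beta$ | $\beta^{(3/2)}$ | Least favourable signal |
|---|---|---|---|---|
| $(2,2,2)$ | $2/5$ | $2/5$ | $4/9$ | random harmonic |
| $(3/2,1,2)$ | $1/5$ | $1/4$ | $1/4$ | spike |
| $(2,3,\infty)$ | $4/13$ | $16/49$ | $8/23$ | spike with rings |
| $(4,2,\infty)$ | $1/2$ | $7/13$ | $6/11$ | zonal harmonic |
| $(2,4,\infty)$ | $1/3$ | $1/3$ | $3/8$ | zonal harmonic |

## 5 Proofs

### Proof of Proposition 1

The first condition in (9) holds almost everywhere by the Borel–Cantelli lemma. For the second, restrict $a$ to a compact subinterval of $(0,\pi)$ and put $F_l(a)=(1-\cos a)b_l$.

For large $l$, (8) shows that the set $\{|F_l|\le l^{-5/2-\eta}\}$ lies in $\{d_l\le1/2\}$, which is a union of $O(l)$ intervals. On each of them, (5) gives $|F_l'(a)|=|P_l(\cos a)|\sin a\ge cl^{-1/2}$. The set therefore has measure $O(l^{-1-\eta})$, and Borel–Cantelli applies again. Each $F_l$ has only finitely many zeros, so (9) holds almost everywhere.

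Part (a) follows from (8), with the second condition in (9) used when $d_l=O(1/l)$. Part (b) holds because the points $la/\pi$, $l\le2N$, are $cN^{-1-\eta}$-separated modulo $1$.

For (c), Dirichlet's theorem gives a reduced fraction $j/k$ with $k\le N$ and $|a/\pi-j/k|\le1/(kN)$. By (9), $N\lesssim k$. Any $k$ consecutive multiples of $a/\pi$ come within $2/k$ of every point modulo $1$. Hence $d_l\lesssim1/N$ for some $l\in[N,2N]$. $\square$

### Proof of Theorem 1

The upper bound is Theorem 2, so we prove the three lower bounds. Fix a small $\eta>0$. A function $g$ with degrees in $[N/2,3N]$ has Besov norm at most $CN^s\|g\|_\nu$.

*The exponent $\beta_1$.* Take $N^{s+3}\asymp n^{1/2}$ and $l$ as in Proposition 1(c). Let $f$ be $t$ times a standard Gaussian vector of $\mathcal H_l$, with $t=n^{-\eta}N^{-s-1/2}$. Then $t|b_l|\le n^{-1/2}$ for large $n$. The posterior law of $f(x)$ is therefore Gaussian with variance at least $t^2(2l+1)/2$. So the Bayes risk in $L^1$ is at least $cn^{-\eta}N^{-s}$.

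By (7) and a union bound on a grid, $f$ falls outside the ball with probability smaller than any power of $n$. The ball is bounded in $L^1$, so we may restrict attention to estimators bounded in $L^1$. That event then contributes negligibly. Since $\|\cdot\|_p\ge\|\cdot\|_1$, the minimax risk is at least $cn^{-\eta-\beta_1/2}$.

*A two-point bound.* Suppose that for all large $N$ there is a function $g$ with degrees in $[N/2,3N]$ such that

$$\|g\|_\infty\ge c,\qquad \|g\|_\nu\lesssim N^{-\rho},\qquad \|K_ag\|_2\lesssim N^{-\rho'}. \tag{13}$$

Take $N^{s-\rho+\rho'}\asymp n^{1/2}$ and $f_1=n^{-\eta}N^{\rho-s}g$. For large $n$, $f_1$ lies in the ball and $n\|K_af_1\|_2^2\le1$. By (7), $\|f_1\|_p\ge cn^{-\eta}N^{-(s-\rho+2/p)}$. Le Cam's method, applied to $0$ and $f_1$, gives the lower bound with exponent $(s-\rho+2/p)/(s-\rho+\rho')$.

*The exponent $\beta_2$.* Take $g=P_l(\cos\theta)$ with $l$ as in Proposition 1(c). By (6) and $\|g\|_2^2=1/(2l+1)$, condition (13) holds with $\rho=2/\nu^*$ and $\rho'=3$. For $\nu\ge4$ this also gives $\beta_3$, which then equals $\beta_2$.

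*The exponent $\beta_3$ for $\nu\le2$.* Take $g=N^{-2}\sum_l\psi(l/N)(2l+1)P_l(\cos\theta)$. By Section 2.2 and (8), condition (13) holds with $\rho=2/\nu$ and $\rho'=5/2$.

*The exponent $\beta_3$ for $2<\nu<4$.* Let $J=\lceil N^{\nu/2-1}\rceil$ and $g=\sum_lw_lP_l(\cos\theta)$, where

$$w_l=\frac{\psi(l/N)}N\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{2ij\omega_l}=\frac{\psi(l/N)}{N}\,\frac{\sin^2J\omega_l}{J\sin^2\omega_l}\ \ge0.$$

For smooth $\Psi$ with compact support in $(0,\infty)$, Poisson summation gives, for every $k$,

$$\Big|N^{-1}\sum_l\Psi(l/N)e^{ilt}\Big|\le C_k\big(1+N\operatorname{dist}(t,2\pi\mathbb Z)\big)^{-k}. \tag{14}$$

Since $\nu<4$, (9) and (14) show that the terms with $j\ne0$ contribute $o(1)$ to $\sum_lw_l$. So the value of $g$ at the pole, which is $\sum_lw_l$, tends to $\int\psi>0$.

We also have $w_l\max(d_l,1/N)^2\le C/(NJ)$. Proposition 1(a) then gives

$$\|K_ag\|_2^2=\sum_l\frac{w_l^2b_l^2}{2l+1}\le\frac C{N^5J}\le CN^{-4-\nu/2}.$$

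It remains to bound $\|g\|_\nu$. Put $y(\theta)=1+N|\sin\theta|$ and $\Theta(\theta)=\sum_lw_l(N/l)^{1/2}e^{il\theta}$. By (5) and $|g|\le C$,

$$|g|\le Cy^{-1/2}|\Theta|+Cy^{-3/2}.$$

The second term contributes $O(N^{-2})$ to $\|g\|_\nu^\nu$. For the first, $|\Theta|\le C$, and by (14)

$$|\Theta(\theta)|\le C\sum_{|j|<J}\big(1+N\operatorname{dist}(\theta+2ja,2\pi\mathbb Z)\big)^{-3}.$$

Using $\sin\theta\le y/N$ and $y(\theta')\le y(\theta)(1+N|\theta-\theta'|)$, we obtain

$$\int_0^\pi y^{-\nu/2}|\Theta|^\nu\sin\theta\,d\theta\le\frac C{N^2}\sum_{|j|<J}y(2ja)^{1-\nu/2}\lesssim\frac{1+JN^{1-\nu/2}}{N^2}.$$

The last step uses $\nu/2-1<1$ and the $cJ^{-1-\eta}$-separation of the points $2ja/\pi$, $|j|<J$, modulo $1$. Thus (13) holds with $\rho=2/\nu$ and $\rho'=2+\nu/4$. $\square$

### Proof of Proposition 2

We need two lemmas. The first is a spherical form of the transversal $L^2$ estimate behind the restriction theorem in Fefferman (1970). Bilinear bounds without transversality are in Burq, Gérard and Tzvetkov (2005).

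**Lemma 1.** *Let $l,l'\ge1$, $g=\sum_mc_mY_l^m$ and $g'=\sum_{m'}c'_{m'}Y_{l'}^{m'}$. Suppose that $|m/l\pm m'/l'|\ge\delta>0$, for both signs, whenever $c_mc'_{m'}\ne0$. Then, with an absolute constant $C$,*

$$\|gg'\|_2^2\le C\delta^{-1}\|g\|_2^2\|g'\|_2^2.$$

*Proof.* Under rotations, $\mathcal H_l\otimes\mathcal H_{l'}$ splits into one copy of $\mathcal H_k$ for each $|l-l'|\le k\le l+l'$. The multiplication map $\mathcal M:g\otimes g'\mapsto gg'$ commutes with rotations. So $\mathcal M^*\mathcal M$ is a scalar $\varrho_k$ on the $k$th component. Computing the trace of $\mathcal M^*E_k\mathcal M$ from the projection kernels gives

$$\varrho_k=(2l+1)(2l'+1)\cdot\tfrac12\int_{-1}^1P_lP_{l'}P_k.$$

The integral vanishes unless $l+l'+k=2j$ is even. In that case the formula of Adams (1878) reads

$$\tfrac12\int_{-1}^1P_lP_{l'}P_k=\frac{\alpha_{j-l}\,\alpha_{j-l'}\,\alpha_{j-k}}{(2j+1)\,\alpha_j},\qquad \alpha_i=4^{-i}\binom{2i}i\asymp(i+1)^{-1/2}.$$

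Consequently

$$\varrho_k\le C\,ll'\,\big[(l+l'+1)^2-k^2\big]^{-1/2}\big[(k+1)^2-(l-l')^2\big]^{-1/2}.$$

Let $X_1,X_2,X_3$ be the self-adjoint generators of rotations on the first factor. Thus $X_3Y_l^m=mY_l^m$ and $\sum_iX_i^2=l(l+1)$. Define $X_i'$ in the same way on the second factor, and put

$$G_\pm=\frac1{ll'}+\sum_{i=1}^3\Big(\frac{X_i}l\pm\frac{X_i'}{l'}\Big)^2.$$

On the $k$th component $\sum_i(X_i+X_i')^2=k(k+1)$, so there

$$ll'G_-=(l+l'+1)^2-k(k+1),\qquad ll'G_+=k(k+1)+1-(l-l')^2.$$

These are at most the two brackets above. Since $G_++G_-\ge4$,

$$\mathcal M^*\mathcal M\le C(G_+G_-)^{-1/2}\le C\big(G_+^{-1/2}+G_-^{-1/2}\big).$$

The map $G\mapsto G^{-1/2}$ reverses the order of positive definite operators. Dropping the terms $i=1,2$ therefore gives

$$G_\pm^{-1/2}\le\Big(\frac1{ll'}+\Big(\frac{X_3}l\pm\frac{X_3'}{l'}\Big)^2\Big)^{-1/2}.$$

The right side is diagonal in the basis $Y_l^m\otimes Y_{l'}^{m'}$. Its entries are at most $1/\delta$ on the basis vectors that occur in $g\otimes g'$. $\square$

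We now split level $N$ according to the size of $d_l$ and the ratio $m/l$. Let $c_0=|\sin2a|/2>0$, so that $d_l+d_{l+2}\ge2c_0$. For $M\le c_0N/4$ and $N/2<l<2N$, put

$$\chi_1(l)=\phi(Nd_l),\qquad \chi_M(l)=\psi(Nd_l/M)\quad(M\ge2),$$

and put $\chi_M(l)=0$ for other $l$. Let $\mathcal L_M$ consist of the degrees $l$ and $l+2$ with $\chi_M(l)\ne0$. If $\chi_M(l)\ne0$ then $d_{l+2}\ge c_0$. Together with Proposition 1(b), this gives

$$\#\mathcal L_M\lesssim M,\qquad \tau_l\le2N/M\quad(l\in\mathcal L_M). \tag{15}$$

Let $\mathcal I$ be the family of half-open dyadic intervals of length at least $8/N$ contained in one of the two *halves* $[-1,0)$ and $[0,1)$. Fix a polar axis. Let $T_{l,I}$ be the partial Fourier sum in the longitude that retains the frequencies $m$ with $m/(l+1)\in I$. Define

$$S_{M,I}=\sum_l\chi_M(l)\,T_{l,I}\,(E_l-E_{l+2}),\qquad R=\mathrm{Id}-\sum_M\big(S_{M,[-1,0)}+S_{M,[0,1)}\big).$$

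The operator $S_{M,I}$ is additive in $I$. Subtracting $E_{l+2}$ makes its kernel small. It adds little noise, because $d_{l+2}$ is bounded below.

Call $\{\sin\theta\ge1/2\}$ the *belt* of the axis. On $\mathcal V_N$ use the Hilbert norm $\|h\|_*^2=\sum_l\tau_l^{-2}\|E_lh\|_2^2$. The variable $\langle\xi_N,h\rangle_*$ is centred Gaussian with variance at most $\|h\|_*^2$.

**Lemma 2.**

*(i) For all $x$, $\mathbf E|\xi_N(x)|^2\lesssim N^3$ and $\mathbf E|R\xi_N(x)|^2\lesssim N^2$. For $x$ in the belt,*
$$\mathbf E|S_{M,I}\xi_N(x)|^2\lesssim N^3M^{-1}|I|^{1/2}.$$

*(ii) The kernel of $S_{M,I}$ satisfies $\sup_{x,y}|S_{M,I}(x,y)|\lesssim MN^{1/2}$.*

*(iii) For every $g\in L^4$, $\ \sum_{I\in\mathcal I}\|S_{M,I}g\|_4^4\lesssim M\|g\|_4^4$.*

*(iv) For $h\in\mathcal V_N$, $\ \|S_{M,I}h\|_4^4\lesssim N^5M^{-3}\|h\|_*^4$. Moreover, for $\delta\ge8/N$,*
$$\sum_{I,I'}\|S_{M,I}h\cdot S_{M,I'}h\|_2^2\lesssim N^4M^{-2}\delta^{-1}\|h\|_*^4,$$
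*where the sum is over pairs in $\mathcal I$ that lie in the same half, at distance at least $\delta$.*

*Proof.* (i) By Proposition 1(b), $\sum_{N/2<l<2N}\tau_l^2\lesssim N^2$, which gives the first bound. On $\mathcal V_N$, the operator $R$ is diagonal in the basis $Y_l^m$. Its entries are bounded, and they vanish unless $\tau_l\le8/c_0$. This gives the second bound.

For the third, consider the probability distribution $m\mapsto|Y_l^m(x)|^2/(2l+1)$. Its characteristic function is $t\mapsto P_l(x\cdot x_t)$, where $x_t$ is $x$ rotated by $t$ about the axis. For $x$ in the belt and $|t|\le1$, (6) bounds it by $C(l|t|)^{-1/2}$. By the concentration inequality of Esseen (1966), an interval of length $k\ge1$ has mass at most

$$Ck\int_0^{1/k}|P_l(x\cdot x_t)|\,dt\le C(k/l)^{1/2}.$$

So each degree in $\mathcal L_M$ contributes at most $C\tau_l^2N|I|^{1/2}$ to the variance. Now use (15).

(ii) By (6), the kernel of $E_l-E_{l+2}$ is bounded by $CN^{1/2}$. The norm of $T_{l,I}$ on $L^\infty$ is at most $C\log N$. The number of terms is $\lesssim M$.

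(iii) We treat the terms $E_l$. The terms $E_{l+2}$ only require a shift of the index. Put

$$u(t,x)=\sum_l\big(\phi(l/4N)-\phi(4l/N)\big)e^{ilt}E_lg(x),\qquad t\in\mathbb T=\mathbb R/2\pi\mathbb Z.$$

The cutoff equals $1$ on $[N/2,4N]$. Local smoothing, in the form derived in the Appendix, gives

$$\|u\|_{L^4(\mathbb T\times\mathbb S^2)}\lesssim\|g\|_4. \tag{16}$$

Expand $u$ in a double Fourier series in $(t,\varphi)$. Let $u_I$ be the part with $N/2<l<2N$ and $m/(l+1)\in I$. This set of frequencies is an intersection of four half-planes with rational normals. After a unimodular change of variables, each of them is a one-dimensional Riesz projection. Hence $\|u_I\|_q\le C_q\|u\|_q$ for $1<q<\infty$.

For intervals of one length, the map $u\mapsto(u_I)_I$ has norm at most $1$ from $L^2$ to $\ell^2(L^2)$. It has norm at most $C_qN^{1/q}$ from $L^q$ to $\ell^q(L^q)$. Interpolating with $q$ large and summing over lengths gives $\sum_I\|u_I\|_4^4\lesssim\|g\|_4^4$.

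Next let $F(t)=\sum_l\chi_M(l)e^{-ilt}$, so that $\|F\|_\infty\lesssim M$. For $N/2<l<2N$ we have $\chi_M(l)=w(\omega_l)$, where the periodic function $w$ satisfies $\|w\|_2^2\le CM/N$ and $\|w'\|_2^2\le CN/M$. By Cauchy–Schwarz, splitting at frequency $N/M$, its Fourier coefficients have absolute sum at most $C$. So $F$ is a combination of translates of a modulated Dirichlet kernel, with total weight at most $C$. Thus $\|F\|_1\le C\log N$ and $\|F\|_{4/3}\lesssim M^{1/4}$.

Finally,

$$\sum_l\chi_M(l)T_{l,I}E_lg(x)=\frac1{2\pi}\int_{\mathbb T}F(t)u_I(t,x)\,dt,$$

and Hölder's inequality proves (iii).

(iv) Write $S_{M,I}h=\sum_{l\in\mathcal L_M}h_{l,I}$ with $h_{l,I}\in\mathcal H_l$. Orthogonality among intervals of one length, together with (15), gives

$$\sum_{I\in\mathcal I}\|S_{M,I}h\|_2^2\lesssim(N/M)^2\|h\|_*^2. \tag{17}$$

The first bound follows, since $\|S_{M,I}h\|_\infty^2\lesssim MN\|S_{M,I}h\|_2^2$.

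For each order $m$ in $h_{l,I}$, the ratio $m/l$ lies within $2/N$ of $I$. Orders that come from the same half have the same sign. So Lemma 1 applies to $h_{l,I}$ and $h_{l',I'}$ with separation $\delta/2$. The triangle and Cauchy–Schwarz inequalities give

$$\|S_{M,I}h\cdot S_{M,I'}h\|_2^2\le C\delta^{-1}(\#\mathcal L_M)^2\,\|S_{M,I}h\|_2^2\,\|S_{M,I'}h\|_2^2.$$

Sum over the pairs and use (15) and (17). $\square$

We can now prove the proposition. The belts of two perpendicular axes cover the sphere. All constraints below are imposed for both axes.

*Step 1: pointwise constraints.* The first constraints on $D\in\mathcal C_N$ are

$$\|D\|_\infty\le\Lambda N^{3/2},\qquad \|RD\|_\infty\le\Lambda N,\qquad \sup_{\text{belt}}|S_{M,I}D|\le\Lambda N^{3/2}M^{-1/2}|I|^{1/4}, \tag{18}$$

for all $M$ and $I$. Let $\Lambda\ge\log^2n$ be the smallest number for which, at every level $N\le n$, each right side is at least $\log^2n$ times the corresponding pointwise standard deviation for $D=\xi_N$. Lemma 2(i) gives $\Lambda\lesssim1$.

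By (7), the suprema are controlled on a grid of $n^C$ points. So $\xi_N$ violates (18) with probability at most $e^{-c\log^2n}$.

*Step 2: entropy constraints.* Fix $M$ and dyadic numbers $A\in[4\Lambda N,2\Lambda N^{3/2}]$ and $\lambda\in[n^{-3}A,A]$. Put

$$Q=N^3/A^2,\qquad A_0=A/\Lambda^2,\qquad |g|_M=\max_{I\in\mathcal I}\|S_{M,I}g\|_\infty,$$

$$\kappa=\frac{\lambda}{QA_0}\max_I\sup_{x,y}|S_{M,I}(x,y)|.$$

Lemma 2(ii) gives

$$\kappa^2\lesssim\frac{M^2\lambda^2}{QN^2}. \tag{19}$$

We claim that the real ball $\{\|g\|_1\le\lambda/Q\}$ is a union of $\mathcal N$ convex cells of $|\cdot|_M$-diameter at most $2A_0$, with $\log\mathcal N\lesssim1+\kappa^2$. This is Maurey's empirical method; see Carl (1985).

Indeed, any $g$ in the ball is the mean of a random point mass with weight $0$ or $\pm\lambda/Q$. Average $k=\lceil C(1+\kappa^2)\log n\rceil$ independent copies. By Hoeffding's inequality on a grid, and by (7), some such average is within $A_0/2$ of $g$ in $|\cdot|_M$. Moving its points to a fixed grid of size $n^C$ costs at most another $A_0/2$. There are at most $n^{C'k}$ resulting centres. The cells are the intersections of the $L^1$ ball with the $|\cdot|_M$-balls of radius $A_0$ about these centres.

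For each cell $\mathcal Q$, consider the convex set

$$\mathcal K=\mathcal V_N\cap\{g_1+g_4:\ g_1\in\mathcal Q,\ \|g_4\|_4\le\lambda Q^{-1/4}\}.$$

If it is not empty, let $h_{\mathcal K}$ be the point of smallest $\|\cdot\|_*$ norm in its closure. Impose the constraint

$$|\langle D,h_{\mathcal K}\rangle_*|\le\big(\sqrt{2\log\mathcal N}+\log n\big)\|h_{\mathcal K}\|_*. \tag{20}$$

Define $\mathcal C_N$ by (18) and all the constraints (20). It is compact, convex and symmetric. There are $O(\log^3n)$ choices of $(M,A,\lambda)$, so the Gaussian tail bound gives the stated probability.

*Step 3: a decomposition.* Let $D\in2\mathcal C_N$ and $1\le\nu\le4$. It suffices to prove (12) for dyadic $A\ge4\Lambda N$ with $A<\|D\|_\infty$. Let $\lambda$ be the dyadic number with $\lambda/2<Q^{1/\nu}\|D\|_\nu\le\lambda$. We must show that

$$A^4\mu\{|D|>A\}\lesssim\lambda^4. \tag{21}$$

This is trivial if $\lambda>A$. Also $\lambda\ge n^{-3}A$, by (7) and $Q\ge(2\Lambda)^{-2}$. So we may assume that $(A,\lambda)$ is one of the pairs in Step 2.

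Split $D$ into $g_1=D\,\mathbb I\{|D|>\lambda\}$ and $g_4=D-g_1$. Then $\|g_1\|_1\le\lambda/Q$ and $\|g_4\|_4\le\lambda Q^{-1/4}$. We claim that, for each $M$ and each axis,

$$D=h+e+g,\qquad h\in\mathcal V_N,\quad \|h\|_*\lesssim\kappa,\quad |e|_M\le2A_0,\quad \|g\|_4\le2\lambda Q^{-1/4}. \tag{22}$$

If $\kappa\le1$, take $h=0$, $e=g_1$ and $g=g_4$.

Otherwise, $D$ belongs to one of the sets $\mathcal K$. By convexity, $\langle D,h_{\mathcal K}\rangle_*\ge\|h_{\mathcal K}\|_*^2$. Constraint (20), applied to $D/2$, then gives $\|h_{\mathcal K}\|_*\lesssim\kappa$. Choose $h=g_1'+g_4'\in\mathcal K$ with $\|h\|_*\le\|h_{\mathcal K}\|_*+1$. Then (22) holds with $e=g_1-g_1'$ and $g=g_4-g_4'$.

*Step 4: a peak needs two separated directions.* This step is in the spirit of the broad–narrow argument of Bourgain and Guth (2011). Here the narrow case is excluded by (18).

Suppose that $x$ lies in a belt and $|D(x)|>A$. We have $|RD(x)|\le A/2$, and there are $O(\log n)$ values of $M$. Hence

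$$|S_{M,H}D(x)|>A_1:=A/\Lambda \tag{23}$$

for some $M$ and some half $H$. Fix the axis, $M$ and $H$, and let $\Omega$ be the set of points of the belt that satisfy (23). It is enough to show that $A_0^4\mu(\Omega)\lesssim\lambda^4$.

Let $\delta$ be the largest dyadic number with $2\Lambda N^{3/2}M^{-1/2}\delta^{1/4}\le A_1/8$. If $\delta\ge1$, then $\Omega$ is empty by (18). Otherwise

$$M\lesssim Q,\qquad \delta^{-1}\lesssim Q^2/M^2. \tag{24}$$

First suppose that $\delta\ge8/N$, and let $x\in\Omega$. Cut $H$ into consecutive intervals $I$ of length $\delta$, and form the partial sums of the numbers $S_{M,I}D(x)$. By (18), each step has modulus at most $A_1/8$.

Stop at the first partial sum of modulus at least $A_1/4$, and skip one interval. By (23), the remaining terms have a sum of modulus at least $A_1/2$. The initial and final segments of $H$ so obtained are at distance $\delta$. Each is a disjoint union of at most $\log_2N$ members of $\mathcal I$. So, for large $n$, there are $I,I'\subset H$ in $\mathcal I$, at distance at least $\delta$, with

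$$|S_{M,I}D(x)|\ge4A_0,\qquad |S_{M,I'}D(x)|\ge4A_0.$$

By (22), either $|S_{M,I}h(x)\,S_{M,I'}h(x)|\ge A_0^2$, or one of $|S_{M,I}g(x)|$ and $|S_{M,I'}g(x)|$ is at least $A_0$. Lemma 2(iii) and (iv) now give

$$A_0^4\,\mu(\Omega)\lesssim\frac{M\lambda^4}Q+\frac{N^4\kappa^4}{M^2\delta}. \tag{25}$$

If $\delta<8/N$, then (22) and (23) show that $|S_{M,H}h|\ge A_0$ or $|S_{M,H}g|\ge A_0$ at each point of $\Omega$. Lemma 2(iii) and the first bound in (iv) give (25) again.

By (19) and (24), the right side of (25) is

$$\lesssim\ \lambda^4+\frac{N^4}{M^2}\cdot\frac{M^4\lambda^4}{Q^2N^4}\cdot\frac{Q^2}{M^2}=2\lambda^4.$$

This proves (21). $\square$

### Proof of Theorem 2

Put $\sigma=2-\bar\nu/2\in[0,1]$ and

$$\Gamma_1=\frac{3\beta}2,\qquad \Gamma_2=\frac{3\beta}2-\frac2p+\frac{2(1-\beta)}{\nu^*},\qquad \Gamma_3=\frac{(3-\sigma)\beta}2-\frac2p+\frac{2(1-\beta)}\nu.$$

The inequality $\beta\le\beta_i$ is equivalent to $3\beta/2+\Gamma_i\le s(1-\beta)$. Let $\Gamma=\max_i\Gamma_i$. We first show that

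$$\|D\|_p\lesssim N^\Gamma\|D\|_\nu^{1-\beta}\qquad\text{for all }D\in2\mathcal C_N. \tag{26}$$

Let $D\neq0$. By (7), $|D|$ exceeds half its maximum on a set of measure at least $cN^{-2}$. A decomposition into $O(\log n)$ dyadic level sets therefore gives a number $A\le\|D\|_\infty/2$ such that

$$v:=\mu\{|D|>A\}\in[cN^{-2},1],\qquad \|D\|_p\lesssim Av^{1/p}.$$

As before, put $Q=N^3/A^2$. Then $Q\ge\Lambda^{-2}$.

*Case 1: $Q\ge\Lambda^{-3}v^{-\sigma/2}$.* Then $A\lesssim N^{3/2}v^{\sigma/4}$. Since $\|D\|_\nu\ge Av^{1/\nu}$,

$$\frac{\|D\|_p}{\|D\|_\nu^{1-\beta}}\lesssim N^{3\beta/2}\,v^{\sigma\beta/4+1/p-(1-\beta)/\nu}.$$

The right side is monotone in $v$. It equals $N^{\Gamma_1}$ at $v=1$ and $N^{\Gamma_3}$ at $v=N^{-2}$.

*Case 2: $Q<\Lambda^{-3}v^{-\sigma/2}$.* This forces $\sigma>0$, so $\nu<4$. It also gives $Q\le CN/\Lambda^3$, so $A\ge8\Lambda N$ for large $n$. By (12),

$$\frac{\|D\|_p}{\|D\|_\nu^{1-\beta}}\lesssim N^{3\beta/2}\,Q^{(1-\beta)/\nu-\beta/2}\,v^{1/p-(1-\beta)/4}.$$

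The logarithm of the right side is affine in $(\log Q,\log v)$. Up to errors $O(\log\Lambda)$, this point lies in the triangle whose vertices correspond to

$$(Q,v)=(1,1),\qquad(1,N^{-2}),\qquad(N^\sigma,N^{-2}).$$

At the first two vertices the right side equals $N^{\Gamma_1}$ and $N^{\Gamma_2}$. At the third it is at most $N^{\Gamma_3}$, because $1/2+\sigma/\nu\le2/\nu$. This proves (26).

Now let $f\in B^s_{\nu,r}(L)$. If $\xi_N\in\mathcal C_N$, then $\Delta_Nf$ is feasible in (10). Hence $D=(\hat g_N-\Delta_Nf)/u_N$ belongs to $2\mathcal C_N$, and $u_N\|D\|_\nu\le2LN^{-s}$. By (26),

$$\|\hat g_N-\Delta_Nf\|_p\lesssim n^{-\beta/2}N^{3\beta/2+\Gamma-s(1-\beta)}\le n^{-\beta/2}.$$

If $\xi_N\notin\mathcal C_N$, the error is at most $u_N(\Lambda N^{3/2}+\|\xi_N\|_\infty)$. Every moment of this bound is polynomial in $n$, while the event has probability at most $e^{-c\log^2n}$. Its contribution is negligible.

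There are $O(\log n)$ levels, and degree $0$ contributes $O(n^{-1/2})$. By (7), the levels above $n$ contribute $O(n^{-s'})$, where $s'=s-2(1/\nu-1/p)_+$. Finally $s'\ge\beta/2$. This follows from $\beta\le\beta_3$ if $\nu\le p$, and from $\beta\le\beta_1$ otherwise. $\square$

### Proof of Theorem 3

For the Hölder ball, all three exponents in (4) equal $s/(s+3)$. For the Sobolev ball they are

$$\frac{s+1/2}{s+7/2},\qquad\frac s{s+3},\qquad\frac{s-1/2}{s+2},$$

and the second is the smallest when $s\ge3$.

Take $N^{s+11/4}\asymp n^{1/2}$ and $l$ as in Proposition 1(c). Put $g=P_l(\cos\theta)$ and $\zeta=(\cos\theta)^{N/2}$. By the three-term recurrence for Legendre polynomials, $\zeta g$ and $(1-\zeta)g$ have degrees in $[N/2,3N]$. By (6),

$$|(1-\zeta)g|\le C\min(1,N\sin^2\theta)(N\sin\theta)^{-1/2}\le CN^{-1/4},$$

$$\|\zeta g\|_2^2\le\frac CN\int_0^\pi(\cos\theta)^N\,d\theta\le CN^{-3/2}.$$

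Fix $\eta>0$ and let $t=n^{-\eta}N^{1/4-s}$. For large $n$, the function $f_0=t(1-\zeta)g$ lies in the Hölder ball, and $f_1=-t\zeta g$ lies in the Sobolev ball.

Their difference is $tg$. So $\|f_0-f_1\|_\infty=t$, while $\|K_a(f_0-f_1)\|_2\lesssim tN^{-3}$, which makes this norm at most $n^{-1/2}$ for large $n$. Le Cam's method gives a risk of at least $ct\ge c'n^{-\eta-\beta'/2}$ at one of the two functions. $\square$

## Appendix: Local smoothing on the sphere

Guth, Wang and Zhang (2020) proved that, for every $\eta>0$, a solution of $U_{TT}=\Delta U$ on $\mathbb R\times\mathbb R^2$ satisfies

$$\|U\|_{L^4([1,2]\times\mathbb R^2)}\le C_\eta\big(\|U(0)\|_{W^{\eta,4}}+\|U_T(0)\|_{W^{\eta-1,4}}\big). \tag{27}$$

The same bound holds on any bounded time interval. To see this, take data of frequency about $\Xi$. Rescaling gives a factor $T_0^{1/4}(\Xi T_0)^\eta$ on $[T_0,2T_0]$ when $T_0\ge1/\Xi$. Shorter times involve only a bounded multiplier. One then sums dyadically in $T_0$ and $\Xi$.

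To deduce (16), put $z=e^{it/2}u$. Since $l(l+1)+\frac14=(l+\frac12)^2$, this function solves the conformal wave equation

$$z_{tt}-\Delta_{\mathbb S^2}z+\tfrac14z=0.$$

By the multiplier bounds of Section 2.2, its Cauchy data have norm at most $CN^\eta\|g\|_4$ in $W^{\eta,4}\times W^{\eta-1,4}$.

Choose any pole and put $w=\cos t+\cos\theta$. The classical Penrose transformation

$$T=\frac{\sin t}w,\qquad X=\frac{\sin\theta}w(\cos\varphi,\sin\varphi),\qquad U=w^{1/2}z$$

maps the region $|t|+\theta<\pi$ onto $\mathbb R\times\mathbb R^2$, and $U$ solves the flat wave equation. Its Cauchy data are $w^{1/2}z$ and $w^{3/2}z_t$ at $t=0$, read in stereographic coordinates.

By finite speed of propagation, the solution on the compact set $\{|t|\le\pi/2,\ \theta\le\pi/4\}$ depends only on the data in $\{\theta\le3\pi/4\}$. Cut off the data smoothly outside that cap and apply (27). This bounds the $L^4$ norm of $z$ on the compact set by $CN^\eta\|g\|_4$.

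Finitely many poles cover $[-\pi/2,\pi/2]\times\mathbb S^2$. The identity $u(t+\pi,x)=u(t,-x)$ covers the remaining times and gives (16).
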